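# Room to Rank: The Exact Margin-Capacity Profile in Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A margin-based guarantee for preference learning is only as strong as the smallest surrogate risk that the model can reach. Mohri and Zhong (2026) measure this risk by their Margin-Capacity Profile, which considers one pair of responses at a time. They conclude that heavy-tailed losses serve bounded models well and bounded losses serve them poorly. We determine the profile when $n$ responses must share one score range $[0,K]$. For noiseless transitive preferences and $K=n^\alpha$, we compute its limit in closed form for every continuous non-increasing loss that vanishes at $+\infty$. The hierarchy reverses: every convex loss gives a vacuous bound, every bounded loss gives a non-trivial one, and the best possible value is $(1-\alpha)/2$. We then prove that $(1-\alpha)/2$ is the optimal additive term in an $\mathcal H$-consistency bound, even with structure-aware margins that know the true ranking. The lower bounds rest on a sharp inequality between ranking accuracy and the entropy of the scores. As a by-product, we improve Valiant's depth-reduction lemma by an asymptotic factor of two and show that the new constant is optimal.

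## 1 Introduction

Reward modeling and Direct Preference Optimization (DPO; Rafailov et al., 2023) assign a score to each response and penalize score differences through a surrogate loss. Several variants also ask that the preferred response win by a margin $\gamma$. Mohri and Zhong (2026) prove $\mathcal H$-consistency bounds for such losses, with uniform or structure-aware margins. For models whose score differences are at most $K$, they compare losses by the *Margin-Capacity Profile*, the normalized loss of a pair separated by the full range $K$. For the polynomial hinge loss, this quantity decays exponentially with the degree and vanishes once $K\ge1+\gamma$.

A scoring function, however, cannot give its full range to every pair. This competition between pairs enters their bounds through a minimizability gap, which is left unevaluated. We therefore ask:

> *What is the best guarantee that any loss and any margin can give when $n$ responses share a bounded range of scores?*

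We answer this question for noiseless, transitive preferences, where every capacity $K>0$ suffices for a perfect ranking. Normalize the loss so that $\Phi(0)=1$. Let $\rho_\Phi(n,K)$ be the smallest achievable surrogate risk under the worst distribution of pairs. The profile of Mohri and Zhong is $\rho_\Phi(2,K)$.

For large $n$, only two features of the loss matter. One is its height $M=\Phi(-\infty)$. The other is the least risk $c$ attainable with independent, identically distributed random scores. For $K=n^{\alpha}$ with $0<\alpha<1$, we prove that
$$
\lim_{n\to\infty}\rho_\Phi(n,K)=c\left(1-\frac1{\int_0^{1/\alpha}\lambda^{\lfloor x\rfloor}\,dx}\right),\qquad \lambda=\frac M{2c},
$$
where the right-hand side is read as $c$ if $M=\infty$. At $K=\sqrt n$, for example, the limit is $1/4$ for the ramp loss and $M/(M+2)$ for a convex loss clipped at height $M\ge2$. It is $1$ for the logistic loss and for every polynomial hinge loss. In all these cases the two-response profile tends to zero.

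**Contributions.**

1. We construct a distribution under which every scoring function $h$ has accuracy at most $\frac12+\frac{\mathrm{Ent}(h)}{2\log n}$, where $\mathrm{Ent}(h)$ is the entropy of its scores. Equality holds for all non-decreasing $h$ (Theorem 4.3).
2. We determine the worst-case ranking error of quantized models, and the worst-case rate of margin violations, with sharp leading constants (Theorems 5.2 and 5.3).
3. We prove the formula above, which requires neither convexity nor differentiability (Theorem 6.3).
4. We identify the optimal additive term in structure-aware $\mathcal H$-consistency bounds (Theorem 7.1 and Corollary 7.2).

**Organization.** Sections 2 and 3 cover earlier work and notation. Section 4 proves the entropy inequality, and Section 5 gives matching constructions. Section 6 computes the profile, and Section 7 treats structure-aware losses. Section 8 discusses depth reduction and the scope of the results.

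## 2 Related Work

**Consistency of Preference Learning.** $\mathcal H$-consistency bounds were introduced by Awasthi et al. (2022) and developed for ranking by Mao et al. (2023). Mohri and Zhong (2026) extend them to margin-shifted objectives such as SimPO (Meng et al., 2024). Their Proposition 6.4 shows that the multiplicative constant in their bound is optimal. We determine how small its additive terms can be. Other known obstructions for convex surrogates involve noisy labels (Duchi et al., 2010; Ben-David et al., 2012), and Dong et al. (2026) study losses caused by embeddings and by preferences that no scalar reward represents. Our labels are deterministic, and the hypothesis set contains a perfect ranker.

**Orderings with Few Levels.** Charikar et al. (2007) construct acyclic graphs on $n$ vertices in which the forward and backward weights of every cut differ by $O(1/\log n)$. Guruswami et al. (2011) use these multi-scale graphs to show that orderings with a bounded number of levels can be nearly as bad as random ones.

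The closest analytic result is the sharp discrepancy of the greater-than matrix, found by Srinivasan and Yehudayoff (2023) using ideas of Kwapień and Pełczyński (1970) and Bennett (1977). Our basic distribution is a variant of their Hilbert-matrix distribution. Their spectral estimates can also be combined to bound the accuracy of an $L$-level ordering by $\frac12+\frac{\log L+O(1)}{2\log n-O(1)}$. Our inequality has no error terms and replaces $\log L$ by the entropy, which is the quantity used in Section 6. We derive it from the formula of Stein and Weiss (1959) for the Hilbert transform of an indicator function, by a root-counting argument that goes back to Boole (1857).

**Depth Reduction.** Valiant (1977), building on Erdős et al. (1975), reduces the depth of an acyclic graph by erasing binary digits of a vertex labeling. Schnitger (1983) constructs sparse graphs that resist depth reduction. Our upper bounds are randomized versions of digit erasure in which about half of the affected edges survive. To our knowledge, the optimal constant in Valiant's lemma was not previously known.

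## 3 Preliminaries

Throughout, $\log$ and entropies are in base two, $\ln$ is the natural logarithm, and $\operatorname{sgn}(0)=0$.

**Preference data.** We fix one prompt. This suffices for the lower bounds, and the upper bounds apply to each prompt separately. The responses are $[n]=\{0,\dots,n-1\}$ with $n\ge2$, and the larger response is always preferred. A *distribution* $\mathcal D$ is any probability distribution on pairs $i<j$. The two responses are presented in random order, so a tie in scores costs $1/2$.

**Target loss and risks.** For $h\colon[n]\to\mathbb R$, write $\Delta h=h(j)-h(i)$. The ranking error and the surrogate risk are
$$
\mathcal R(h)=\tfrac12-\tfrac12\,\mathbb E[\operatorname{sgn}\Delta h],\qquad \mathcal R_\Phi(h)=\mathbb E[\Phi(\Delta h)].
$$
The hypothesis set $\mathcal H_K$ consists of all functions $h\colon[n]\to[0,K]$, where $K>0$.

**Surrogate losses.** A loss $\Phi\colon\mathbb R\to[0,\infty)$ is *admissible* if it is continuous and non-increasing, with $\Phi(0)=1$ and $\Phi(+\infty)=0$. We absorb the margin into the loss: a base loss $\Phi_0$ with margin $\gamma$ corresponds to $\Phi(u)=\Phi_0(u-\gamma)/\Phi_0(-\gamma)$. Define
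$$
M=\Phi(-\infty)\in[1,\infty],\qquad c=\inf_Z\mathbb E[\Phi(Z-Z')],\qquad \lambda=\frac M{2c},
$$
where $Z$ is finitely supported and $Z'$ is an independent copy. Then
$$
\tfrac12\le c\le\min\{1,M/2\}.
$$
The lower bound holds because $\mathbb P(Z\le Z')\ge1/2$. For the upper bounds, take $Z$ constant, or uniform on many widely spaced points. In particular, $\lambda\ge1$. When $M<\infty$, set
$$
G(z)=\int_0^z\lambda^{\lfloor x\rfloor}dx,\qquad\text{so that}\qquad G(z)=1+\lambda G(z-1)\quad\text{for }z\ge1. \tag{1}
$$

**The profile and the minimizability gap.** The *$n$-response Margin-Capacity Profile* is
$$
\rho_\Phi(n,K)=\sup_{\mathcal D}\ \min_{h\in\mathcal H_K}\mathcal R_\Phi(h).
$$
In our setting, Theorem 6.2 of Mohri and Zhong (2026) reads
$$
\mathcal R(h)\le\Big[\mathcal R_\Phi(h)-\min_{\mathcal H_K}\mathcal R_\Phi\Big]+\Big[\min_{\mathcal H_K}\mathcal R_\Phi-\Phi(K)\Big]+\Phi(K). \tag{2}
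$$
The three terms are the estimation error, the minimizability gap, and their profile $\Phi(K)=\rho_\Phi(2,K)$. Thus $\rho_\Phi(n,K)$ is the worst-case value of their bound after perfect optimization.

## 4 An Entropy Barrier for Ranking

We first construct a distribution under which each bit of information in the scores buys the same small amount of accuracy.

### 4.1 The Harmonic Distribution

Identify response $i$ with the cell $(i,i+1)\subset\mathbb R$, and a set of responses with the union of its cells. Let $\varphi(t)=t\log t$, with $\varphi(0)=0$. For disjoint $A,B\subseteq[n]$, define
$$
I(A,B)=\frac1{\ln2}\int_B\int_A\frac{dy\,dx}{x-y}.
$$
This quantity is antisymmetric, and additive in each argument. For $d=j-i\ge1$, direct integration gives
$$
w_{ij}:=I(\{i\},\{j\})=\varphi(d+1)-2\varphi(d)+\varphi(d-1)>0.
$$
These weights telescope, so $\sum_{i<j}w_{ij}=\varphi(n)$.

**Definition 4.1 (Harmonic distribution).** The distribution $\mathcal D_n$ gives the pair $i<j$ probability $w_{ij}/(n\log n)$.

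**Lemma 4.2 (Two-set inequality).** For disjoint $A,B\subseteq[n]$,
$$
|I(A,B)|\le\varphi(|A|+|B|)-\varphi(|A|)-\varphi(|B|)\le|A|+|B|.
$$

*Proof.* Assume both sets are nonempty. Up to finitely many points, $A$ is a union of intervals $(a_k,b_k)$ with $a_1<b_1<\dots<a_m<b_m$. Outside the closure of $A$,
$$
\int_A\frac{dy}{x-y}=\ln Q(x),\qquad Q(x)=\prod_{k=1}^m\frac{x-a_k}{x-b_k}.
$$
Fix $z>1$. To the left of $a_1$ we have $Q<1$. On $(b_k,a_{k+1})$ the function $Q$ runs from $+\infty$ to $0$, and on $(b_m,\infty)$ it runs from $+\infty$ to $1$. Each of these $m$ intervals therefore contains a solution $x_k$ of $Q=z$. The solutions are roots of the degree-$m$ polynomial $z\prod_k(x-b_k)-\prod_k(x-a_k)$, so there are no others. By the formula for the sum of the roots,
$$
\big|\{x\notin\overline A:Q(x)>z\}\big|=\sum_k(x_k-b_k)=\frac{z\sum_kb_k-\sum_ka_k}{z-1}-\sum_kb_k=\frac{|A|}{z-1}.
$$
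Integrating over the level sets of $(\ln Q)_+$ gives
$$
\int_B\ln Q\le\int_0^\infty\min\Big\{|B|,\frac{|A|}{e^t-1}\Big\}dt=|B|\ln\frac{|A|+|B|}{|B|}+|A|\ln\frac{|A|+|B|}{|A|}.
$$
Together with antisymmetry, this proves the first inequality. The second holds because binary entropy is at most one. ∎

### 4.2 A Sharp Lower Bound

Let $\mathrm{Ent}(h)$ be the entropy of $h(i)$ for $i$ uniform in $[n]$.

**Theorem 4.3 (Entropy inequality).** Under $\mathcal D_n$, every $h\colon[n]\to\mathbb R$ satisfies
$$
\mathcal R(h)\ge\frac12-\frac{\mathrm{Ent}(h)}{2\log n},
$$
with equality if $h$ is non-decreasing.

The proof compares each level set of $h$ with the union of the lower ones. The resulting bounds telescope to the entropy.

*Proof.* Let $A_1,\dots,A_L$ be the level sets of $h$ in increasing order of score, and put $A_{<v}=A_1\cup\dots\cup A_{v-1}$. By Lemma 4.2,
$$
\sum_{i<j}w_{ij}\operatorname{sgn}\Delta h=\sum_vI(A_{<v},A_v)\le\varphi(n)-\sum_v\varphi(|A_v|)=n\,\mathrm{Ent}(h).
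$$
Dividing by $n\log n$ proves the inequality. If $h$ is non-decreasing, no pair is inverted and each $A_v$ is an interval. The tied pairs then have total weight $\sum_v\varphi(|A_v|)$, which gives equality. ∎

## 5 Optimal Margin-Constrained Ranking

We next show that no distribution is substantially harder than $\mathcal D_n$. Monotone scores cannot establish this: with few levels, they tie almost all adjacent pairs. We use scores that wrap around.

### 5.1 Cyclic Scores

The *scale* of a pair $i<j$ is $\lfloor\log(j-i)\rfloor$. The following random score orders pairs whose scale lies in a given window, and is at least as good as a coin flip on all other pairs.

**Lemma 5.1 (Cyclic score).** For integers $0\le a<b$, there is a random function $q=q_{a,b}$ from $[n]$ to $[2^{b-a+1}]$ such that every pair at distance $d=j-i$ satisfies:

1. $\mathbb E[\operatorname{sgn}\Delta q]\ge0$;
2. $\mathbb P(\Delta q<0)\le d/2^b$;
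3. if $d\ge2^a$, then $\mathbb P(\Delta q\le0)\le1-\mathbb E[\operatorname{sgn}\Delta q]\le2d/2^b$.

*Proof.* Put $P=2^{b-a}$. Draw $z$ uniformly from $[2^b]$ and $\xi_0,\xi_1,\dots$ uniformly from $[2P]$, all independently. Set
$$
q(i)=\Big(\big\lfloor (i+z)/2^a\big\rfloor+\xi_{\lfloor(i+z)/2^b\rfloor}\Big)\bmod 2P.
$$
Let $k=\lfloor(j+z)/2^a\rfloor-\lfloor(i+z)/2^a\rfloor$, so that $\mathbb E[k]=d/2^a$. The two responses use different offsets $\xi$ with probability at most $d/2^b$.

Condition on $z$. If the responses use different offsets, their scores are independent and uniform. If they use the same offset, then $0\le k<P$, the score $q(i)$ is uniform, and $q(j)\equiv q(i)+k\pmod{2P}$. In that case an inversion has probability $k/(2P)<1/2$, and a tie occurs exactly when $k=0$.

This proves item 1. It also gives $\mathbb P(\Delta q<0)\le d/2^{b+1}+\mathbb E[k]/(2P)=d/2^b$. If $d\ge2^a$, then $k\ge1$, and so $1-\mathbb E[\operatorname{sgn}\Delta q]\le d/2^b+\mathbb E[k]/P=2d/2^b$. ∎

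### 5.2 Quantized Models and Margin Satisfaction

Mohri and Zhong (2026, Section 5.3) propose quantized models as one way to meet a hard margin constraint. We can now determine what quantization costs.

**Theorem 5.2 (Quantized models).** Let $L\in[1,n]$ be real and $r=\log(n/L)$. Then
$$
\frac r{2\log n}\le\sup_{\mathcal D}\ \min_{h:\,|h([n])|\le L}\mathcal R(h)\le\frac{r+7}{2\log n}.
$$

For the upper bound, we place a window of about $\log L$ scales at a uniformly random position, so that all scales are treated alike.

*Proof.* The lower bound follows from Theorem 4.3, since $\mathrm{Ent}(h)\le\log L$. If $L<4$, a constant function proves the upper bound. Otherwise let $N=\lceil\log n\rceil$ and $s=\lfloor\log L\rfloor-1\ge1$, and draw $b$ uniformly from $\{1,\dots,N\}$.

If $b\ge s$, take $h=q_{b-s,b}$. If $b<s$, take
$$
h(i)=\big(\lfloor i/2^{N-s+b}\rfloor,\ q_{0,b}(i)\big),
$$
ordered lexicographically. In both cases $h$ has at most $2^{s+1}\le L$ values. The extra first coordinate is non-decreasing in $i$, so it can only increase $\operatorname{sgn}\Delta h$.

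Fix a pair of scale $\ell$. For every $b$ we have $\mathbb E[\operatorname{sgn}\Delta h\mid b]\ge0$. For exactly $s$ values of $b$, the scale $\ell$ lies in $\{b-s,\dots,b-1\}$ modulo $N$. Consider such a value. If $\ell\ge b$, then $\ell\ge N-s+b$, and the first coordinate orders the pair strictly. If $\ell<b$, Lemma 5.1 gives $\mathbb E[\operatorname{sgn}\Delta h\mid b]\ge1-2^{\ell+2-b}$.

Since $\sum_{b>\ell}2^{\ell+2-b}\le4$, every pair has $\mathbb E[\operatorname{sgn}\Delta h]\ge(s-4)/N$. For each $\mathcal D$, some realization of $h$ therefore has error at most $(N-s+4)/(2N)\le(r+7)/(2\log n)$. ∎

Thus a reward model with $b\le\log n$ output bits has worst-case accuracy $\frac12+\frac{b-O(1)}{2\log n}$. Counting ties as violations leaves the leading term unchanged.

**Theorem 5.3 (Margin satisfaction).** Let $L=\lfloor K/\gamma\rfloor+1$ and $r=\log(n/L)$. If $2\log n\le L\le n$, then
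$$
\frac r{2\log n}\le\sup_{\mathcal D}\ \min_{h\in\mathcal H_K}\mathbb P(\Delta h<\gamma)\le\frac{r+\log(r+1)+16}{2\log n}.
$$

*Proof.* The function $q=\lfloor h/\gamma\rfloor$ has at most $L$ values, and $\Delta q\le0$ implies $\Delta h<\gamma$. Hence $\mathbb P(\Delta h<\gamma)\ge\mathcal R(q)$, and Theorem 4.3 gives the lower bound.

For the upper bound, put $u=\lceil\log(r+1)\rceil$. Then $2^u\le2(r+1)\le2\log n\le L$. Theorem 5.2 supplies $q$ with at most $L/2^u$ values and $\mathcal R(q)\le(r+u+7)/(2\log n)$. Append $u$ independent random bits to each score as its least significant digits. Map the resulting levels, in order, into $\{0,\gamma,\dots,(L-1)\gamma\}$. The expected violation rate is
$$
\mathbb P(\Delta q<0)+\tfrac12(1+2^{-u})\,\mathbb P(\Delta q=0)\le(1+2^{-u})\,\mathcal R(q).
$$
The claim follows from $2^{-u}(r+u+7)\le8$ and $u\le\log(r+1)+1$. ∎

## 6 The Exact Margin-Capacity Profile

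In this section, the admissible loss $\Phi$ and the exponent $\alpha\in(0,1)$ are fixed, and $K=n^{\alpha+o(1)}$ as $n\to\infty$.

A model of this capacity can order about an $\alpha$ fraction of the scales. Pairs below all of the chosen scales can be kept close together, at cost $c$. The remaining pairs receive essentially random signs, at cost $M/2=\lambda c$. We first optimize this trade-off and then prove that no scoring function improves on it.

### 6.1 An Upper Bound

**Proposition 6.1 (Achievability).** If $M<\infty$, then $\limsup_n\rho_\Phi(n,K)\le c\,(1-1/G(1/\alpha))$.

The construction selects a window of scales at random, with probabilities that equalize the cost of all scales.

*Proof.* Fix $\eta\in(0,1)$. Choose $U>0$ and a finitely supported $Z\in[0,U]$ with $\mathbb E[\Phi(Z-Z')]\le c+\eta$ and $\Phi(U)\le\eta$. Choose an integer $g$ with $2^{-g}\le\eta$. Put
$$
N=\lceil\log n\rceil,\qquad s=\lfloor\log(K/(2U))\rfloor-3g-3.
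$$
Then $s/N\to\alpha$, so $1\le s<N$ for large $n$.

*Step 1: a score for a given set of scales.* Let $S\subseteq[N]$ have size $s$ and be a union of at most three disjoint intervals. For each interval $[a,b)$, take an independent copy of $q_{a,b+g}$. Concatenate these into an integer score $q$, with higher intervals giving the more significant digits. Then $0\le q<2^{s+3g+3}\le K/(2U)$. With independent copies $Z_i$ of $Z$, define
$$
h(i)=2Uq(i)+Z_i\in[0,K].
$$
The expected loss of a fixed pair is at most $\eta+M\,\mathbb P(\Delta q<0)+c\,\mathbb P(\Delta q=0)$. Let $\ell$ be the scale of the pair. By Lemma 5.1, each component with $b>\ell$ inverts it with probability at most $\eta$. We obtain three bounds.

- If $\ell\in S$, the component containing $\ell$ fails to order the pair strictly with probability at most $2\eta$. Hence $\mathbb P(\Delta q\le0)\le4\eta$.
- If $\ell<\min S$, then $\mathbb P(\Delta q<0)\le3\eta$.
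- For every $\ell$, independence and item 1 of Lemma 5.1 give $\mathbb E[\operatorname{sgn}\Delta q]\ge0$. Since $c\le M/2$, the expected loss is at most $\eta+M/2$.

Up to an additive $(4M+1)\eta$, the pair therefore costs at most $0$ if $\ell\in S$, at most $c$ if $\ell<\min S$, and at most $\lambda c$ otherwise.

*Step 2: a random set of scales.* Write $N=ms+s'$ with $0\le s'<s$. For $0\le k<m$, let $S_k=[N-(k+1)s,\,N-ks)$. Let $S_m$ be the union of $[0,s')$ and a uniformly random cyclic subinterval of $S_{m-1}$ of length $s-s'$. Use $S=S_X$, where $X\in\{0,\dots,m\}$ has tail probabilities $p_k=\mathbb P(X\ge k)$ given by
$$
p_k=\frac{G(N/s-k)}{G(N/s)}\quad(k<m),\qquad p_m=\frac1{G(N/s)}.
$$
This sequence is non-increasing and $p_0=1$. Up to the same additive error, the expected cost of scale $\ell$ is at most
$$
\begin{cases}
c(1-p_k)+\lambda c\,p_{k+1}&\text{if }\ell\in S_k,\ k<m-1,\\
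c(1-p_{m-1})+\lambda c\,(s'/s)\,p_m&\text{if }\ell\in S_{m-1},\\
c(1-p_m)&\text{if }\ell<s'.
\end{cases}
$$
By (1), all three expressions equal $c(1-1/G(N/s))$. Averaging over any $\mathcal D$, some realization of $h$ has risk at most this value plus $(4M+1)\eta$. Let $n\to\infty$ and then $\eta\to0$. ∎

### 6.2 A Multi-Scale Lower Bound

Let $n=2^N$ and $s=\lfloor\alpha N\rfloor$. A *$k$-block* is a set of responses of the form $[a2^k,(a+1)2^k)$ with $a$ an integer. For $1\le k\le N$, let $\mathcal D^{(k)}$ choose a uniform $k$-block and then draw a pair from the harmonic distribution on that block. Write $\mathbb E^{(k)}$ for expectation under $\mathcal D^{(k)}$, and $\mathbb E_i$ for the average over all responses.

**Lemma 6.2 (Reduction to windows).** Assume $M<\infty$ and let $\varepsilon>0$. For all large $N$ and every $h\in\mathcal H_K$, there are integers $t_i\in\{0,\dots,N\}$, $i\in[n]$, such that for all $1\le k\le N$,
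$$
k\,\mathbb E^{(k)}[\Phi(\Delta h)]\ge\mathbb E_i\big[c\min\{t_i,k\}+\lambda c\,(k-t_i-s)_+\big]-\varepsilon N.
$$

The lemma says that an arbitrary score does no better than a mixture of windows $[t_i,t_i+s)$. The integer $t_i$ is the last scale at which the score of $i$ is common among its neighbors. The even part of the loss offers savings only below that scale. The odd part offers savings only in exchange for entropy, which accumulates only above it.

*Proof.* Write $\Phi=M/2-\kappa-T$, where
$$
\kappa(u)=\tfrac12\big(M-\Phi(u)-\Phi(-u)\big),\qquad T(u)=\tfrac12\big(\Phi(-u)-\Phi(u)\big).
$$
The function $\kappa$ is even, and $F=T-\frac M2\operatorname{sgn}$ is odd. Both are bounded by $M/2$ in absolute value and vanish at $\pm\infty$. By the definition of $c$, every finitely supported $Z$ satisfies
$$
\mathbb E[\kappa(Z-Z')]\le M/2-c. \tag{3}
$$

*Step 1: rounding and the choice of $t_i$.* Fix $\eta\in(0,1)$. Since $\Phi$ is uniformly continuous, there is $\delta>0$ such that rounding $h$ down to $\delta\mathbb Z$ changes every loss by at most $\eta$. We replace $h$ by its rounding. Choose an integer $U\ge1$ such that $|\kappa(u)|,|F(u)|\le\eta$ for $|u|>U\delta$, and set $\theta=\eta/(2U+1)$. These constants do not depend on $N$ or $h$.

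Call a value *popular* in a block if $h$ takes it on at least a $\theta$ fraction of that block. A block has at most $1/\theta$ popular values. Let $t_i$ be the largest $\ell\le N$ such that $h(i)$ is popular in the $\ell$-block containing $i$. It exists because $\ell=0$ qualifies.

*Step 2: the odd part.* Fix a $k$-block $B$, and let $A_v=\{i\in B:h(i)=v\}$. The pairs in $B$ have total weight $k|B|$. Those with $|\Delta h|>U\delta$ contribute at most $\eta k|B|$ to $\sum w_{ij}F(\Delta h)$. By oddness and Lemma 4.2, the others contribute
$$
\sum_{0<v'-v\le U\delta}F(v'-v)\,I(A_v,A_{v'})\le\frac M2\sum_{0<v'-v\le U\delta}\big(|A_v|+|A_{v'}|\big)\le MU|B|.
$$
Apply Theorem 4.3 in $B$, divide by $|B|$, and average over blocks. For a uniform response $i$ with $k$-block $B(i)$, this gives
$$
k\,\mathbb E^{(k)}[T(\Delta h)]\le\tfrac M2\,\mathrm{Ent}\big(h(i)\mid B(i)\big)+\eta k+MU.
$$
Given $B(i)$ and $t_i=\ell$, the value $h(i)$ is popular in one of the $2^{(k-\ell)_+}$ $\ell$-blocks that meet $B(i)$. It therefore has at most $\min\{K/\delta+1,\ 2^{(k-\ell)_+}/\theta\}$ possible values. Revealing $t_i$ costs at most $\log(N+1)$ bits, and $\log(K/\delta+1)=s+o(N)$. Hence, uniformly in $h$ and $k$,
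$$
k\,\mathbb E^{(k)}[T(\Delta h)]\le\tfrac M2\,\mathbb E_i\big[\min\{s,(k-t_i)_+\}\big]+\eta N+o(N). \tag{4}
$$

*Step 3: harmonic pairs as independent pairs in a random window.* Regard $h$ and $t$ as constant on each cell, and regard the $k$-block $B$ as a real interval of length $b=2^k$. Write $\kappa_{xy}=\kappa(h(x)-h(y))$. Let $\omega(x,y)=1/(2|x-y|)$ if $x$ and $y$ lie in different cells, and $\omega(x,y)=0$ otherwise. Then
$$
(\ln2)\sum_{i<j\text{ in }B}w_{ij}\,\kappa(\Delta h)=\iint_{B^2}\omega(x,y)\,\kappa_{xy},\qquad\iint_{B^2}\omega=b\ln b.
$$
We compare $\omega$ with
$$
\tilde\omega(x,y)=\int_1^b\frac{(W-|x-y|)_+}{W^3}\,dW\le\min\Big\{1,\frac1{2|x-y|}\Big\}.
$$
For $W\le b$ we have $\iint_{B^2}(W-|x-y|)_+=bW^2-W^3/3$, so $\tilde\omega$ has total mass at least $b\ln b-b/3$. Its mass on same-cell pairs is at most $b$, and elsewhere $\tilde\omega\le\omega$. It follows that $\iint_{B^2}|\omega-\tilde\omega|\le3b$.

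The set of $z$ such that $x,y\in[z,z+W]$ has measure $(W-|x-y|)_+$. Writing $J=B\cap[z,z+W]$, we obtain
$$
\iint_{B^2}\omega(x,y)\,\kappa_{xy}\le\frac{3Mb}2+\int_1^b\int_{\mathbb R}\Big(\iint_{J^2}\kappa_{xy}\Big)dz\,\frac{dW}{W^3}. \tag{5}
$$

*Step 4: the even part.* Fix $0\le\ell<k$ and $W\in[2^\ell,2^{\ell+1})$, and let $C_\ell=\{x\in B:t(x)>\ell\}$. By (3), the pairs in $(J\cap C_\ell)^2$ contribute at most $(M/2-c)\,W|J\cap C_\ell|$ to the innermost integral in (5).

If $x\in J\setminus C_\ell$, then $h(x)$ is not popular in the $(\ell+1)$-block containing $x$. The window $J$ meets at most two such blocks, of total length at most $4W$. Each value is thus taken on a subset of $J\setminus C_\ell$ of measure at most $4\theta W$. For any fixed $y$, the points $x\in J\setminus C_\ell$ with $|h(x)-h(y)|\le U\delta$ therefore have measure at most $4\eta W$.

Use $|\kappa|\le M/2$ on these pairs and their transposes, and $|\kappa|\le\eta$ on all remaining pairs. This gives
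$$
\iint_{J^2}\kappa_{xy}\le(M/2-c)\,W|J\cap C_\ell|+(4M+1)\,\eta\,W|J|.
$$
Now $\int|J\cap C_\ell|\,dz=W|C_\ell|$ and $\int|J|\,dz=Wb$. The range $W\in[2^\ell,2^{\ell+1})$ thus contributes at most
$$
(\ln2)\big[(M/2-c)|C_\ell|+(4M+1)\eta b\big]
$$
to (5). Sum over $\ell<k$, divide by $b\ln2$, and average over blocks:
$$
k\,\mathbb E^{(k)}[\kappa(\Delta h)]\le(M/2-c)\,\mathbb E_i\big[\min\{t_i,k\}\big]+(4M+1)\eta N+3M. \tag{6}
$$

Finally, subtract (4) and (6) from $kM/2$, and use the identity
$$
k-\min\{t,k\}-\min\{s,(k-t)_+\}=(k-t-s)_+.
$$
Including the rounding, the total error is at most $(4M+3)\eta N+o(N)$. Taking $\eta$ small enough proves the lemma. ∎

### 6.3 The Limiting Profile

**Theorem 6.3 (Exact Margin-Capacity Profile).** Let $\Phi$ be admissible, $0<\alpha<1$, and $K=n^{\alpha+o(1)}$. Then
$$
\lim_{n\to\infty}\rho_\Phi(n,K)=
\begin{cases}
c\,\big(1-1/G(1/\alpha)\big)&\text{if }M<\infty,\\
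c&\text{if }M=\infty.
\end{cases}
$$

The hard distribution multiplies the weight of the scales by $\lambda$ each time it descends by $s$ scales. Every position of the window then has the same cost. Unbounded losses follow by truncation.

*Proof.* *Bounded losses.* Proposition 6.1 gives the upper bound. For the lower bound, keep only $2^N$ responses, where $N=\lfloor\log n\rfloor$, and let $s=\lfloor\alpha N\rfloor$. Define
$$
v_\ell=\lambda^{\lfloor(N-1-\ell)/s\rfloor}\quad(0\le\ell<N),\qquad v_N=0,\qquad V=\sum_{\ell<N}v_\ell=s\,G(N/s).
$$
The sequence $v_\ell$ is non-increasing, and $\sum_{k=1}^Nk(v_{k-1}-v_k)=V$. Hence
$$
\mathcal D=\frac1V\sum_{k=1}^Nk\,(v_{k-1}-v_k)\,\mathcal D^{(k)}
$$
is a distribution. Multiply the inequality of Lemma 6.2 by $v_{k-1}-v_k$ and sum over $k$. Summation by parts shows that every $h\in\mathcal H_K$ satisfies
$$
V\,\mathcal R_\Phi(h)\ge c\;\mathbb E_i\Big[\sum_{\ell<t_i}v_\ell+\sum_{t_i+s\le\ell<N}\lambda v_\ell\Big]-v_0\,\varepsilon N.
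$$
Since $\lambda v_\ell=v_{\ell-s}$ for $s\le\ell<N$, the bracket is at least $\sum_{\ell<N-s}v_\ell=V-s$, whatever the value of $t_i$. Also, $V\ge N$ and $v_0\le\lambda^{N/s}$. Therefore
$$
\mathcal R_\Phi(h)\ge c\,\big(1-1/G(N/s)\big)-\lambda^{N/s}\varepsilon.
$$
Let $n\to\infty$ and then $\varepsilon\to0$.

*Unbounded losses.* Independent random scores give $\limsup_n\rho_\Phi(n,K)\le c$. For the lower bound, apply the bounded case to $\Phi_m=\min\{\Phi,m\}\le\Phi$, with parameters $c_m\le1$ and $\lambda_m\ge m/2$. Since $1/\alpha>1$, the corresponding value of $G(1/\alpha)$ tends to infinity with $m$. It remains to show that $\liminf_mc_m\ge c$.

Fix $\eta\in(0,1)$, choose $U>0$ with $\Phi(-U)\ge2/\eta$, and let $m\ge\Phi(-2U)$. In the infimum defining $c_m$, it suffices to consider $Z$ with $\mathbb E[\Phi_m(Z-Z')]\le1$. Markov's inequality and symmetry then give $\mathbb P(|Z-Z'|>U)\le\eta$. So some interval of length $2U$ contains $Z$ with probability at least $1-\eta$. When both copies lie in that interval, $\Phi_m(Z-Z')=\Phi(Z-Z')$. Conditioning on this event yields $\mathbb E[\Phi_m(Z-Z')]\ge(1-\eta)^2c$. Hence $c_m\ge(1-\eta)^2c$, and $\eta$ is arbitrary. ∎

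Since $\Phi(K)\to0$, the same formula gives the limit of the worst-case minimizability gap in (2).

### 6.4 The Reversed Hierarchy

**Corollary 6.4 (Ordering of losses).** The limit in Theorem 6.3 equals $1$ for every convex admissible loss, and is smaller than $1$ for every bounded one. It is always at least $(1-\alpha)/2$, with equality if and only if $M=1$.

*Proof.* A convex admissible loss is unbounded, and has $c=1$ by Jensen's inequality. A bounded one has $c\le1$ and $G(1/\alpha)<\infty$. Finally, $c\ge1/2$ and $G(1/\alpha)\ge1/\alpha$, with equality in the latter exactly when $\lambda=1$. The conditions $c=1/2$ and $\lambda=1$ hold together exactly when $M=1$. ∎

The table lists the main examples, with $\sigma$ the sigmoid function. In each row, $\Phi(u)+\Phi(-u)\ge\min\{2,M\}$ for all $u$, so $c=\min\{1,M/2\}$.

| Loss | $c$ | $\lambda$ | Limiting profile |
|---|---|---|---|
| Ramp, $\min\{1,(1-u/\gamma)_+\}$ | $1/2$ | $1$ | $(1-\alpha)/2$ |
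| Mean absolute error (MAE) with margin $\gamma\ge0$, $\sigma(\gamma-u)/\sigma(\gamma)$ | $(1+e^{-\gamma})/2$ | $1$ | $(1+e^{-\gamma})(1-\alpha)/2$ |
| Any convex loss clipped at $M\ge2$ | $1$ | $M/2$ | $1-1/G(1/\alpha)$ |
| Logistic, exponential or polynomial hinge, with any margin | $1$ | $\infty$ | $1$ |

The convex case also has an elementary explanation. Equally spaced scores give $\rho_\Phi(n,K)\le\Phi(K/(n-1))$, and Jensen's inequality for uniform adjacent pairs gives equality. Convex losses therefore need $K=\Omega(n)$ for a non-trivial bound.

The reversal also occurs for fixed $K<\gamma$, the regime emphasized by Mohri and Zhong. There, the shifted MAE loss is strictly concave on $[-K,K]$. Independent uniform scores in $\{0,K\}$ keep its profile bounded away from $1$ for all $n$, while the profile of every convex loss tends to $1$.

## 7 Limits of Structure-Aware $\mathcal H$-Consistency

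Theorem 6.3 evaluates the particular bound (2). We now bound the ranking error itself, which shows that neither a sharper analysis nor a pair-dependent margin can improve on $(1-\alpha)/2$.

Give each pair its own loss $\Phi_{ij}\colon\mathbb R\to[0,\infty)$, and write $\widetilde{\mathcal R}(h)=\mathbb E[\Phi_{ij}(\Delta h)]$. The losses may depend on $n$, $K$, the distribution, and the true ranking. Call the family *$\Lambda$-regular*, for $\Lambda>0$, if $\Phi_{ij}(0)\le1$ and $\ln(1+\Phi_{ij})$ is $\Lambda$-Lipschitz for every pair.

Theorem 6.6 of Mohri and Zhong (2026) uses $\Phi_{ij}(u)=\Phi_0(u-\Gamma_{ij})/\Phi_0(-\Gamma_{ij})$ with margins $\Gamma_{ij}>0$. For any such margins, differentiation shows that one can take $\Lambda=\beta/\ln2$ for the logistic loss $\ln(1+e^{-\beta u})$, and $\Lambda=k$ for the polynomial hinge loss $(1-u)_+^k$.

**Theorem 7.1 (Lower bound for arbitrary margins).** Under $\mathcal D_n$, for every $\Lambda$-regular family and every $\varepsilon\in(0,1]$, some $h\in\mathcal H_K$ satisfies
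$$
\widetilde{\mathcal R}(h)-\min_{\mathcal H_K}\widetilde{\mathcal R}\le\varepsilon
\qquad\text{and}\qquad
\mathcal R(h)\ge\frac12-\frac{\log(1+4\Lambda K/\varepsilon)}{2\log n}.
$$

A regular loss barely distinguishes a minimizer from its rounding, and the rounding has low entropy.

*Proof.* A minimizer $h^*$ exists by compactness, and comparison with a constant function gives $\widetilde{\mathcal R}(h^*)\le1$. Let $h$ be $h^*$ rounded down to multiples of $\varepsilon/(4\Lambda)$. By regularity, $1+\widetilde{\mathcal R}(h)\le e^{\varepsilon/4}(1+\widetilde{\mathcal R}(h^*))$. The estimation error is thus at most $2(e^{\varepsilon/4}-1)\le\varepsilon$. Since $h$ takes at most $1+4\Lambda K/\varepsilon$ values, Theorem 4.3 completes the proof. ∎

In particular, raising the degree of the hinge loss from $1$ to $k$ lowers this barrier by at most $\log k/(2\log n)$.

**Corollary 7.2 (Optimal additive term).** Let $K=n^{\alpha+o(1)}$ with $0<\alpha<1$, and for each $n$ take a $\Lambda$-regular family with $\Lambda=n^{o(1)}$. Let $\Psi$ be a fixed non-decreasing function with $\Psi(0+)=0$. Suppose that, for all distributions and all $h\in\mathcal H_K$,
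$$
\mathcal R(h)\le\Psi\Big(\widetilde{\mathcal R}(h)-\min_{\mathcal H_K}\widetilde{\mathcal R}\Big)+\mathcal A_n.
$$
Then $\liminf_n\mathcal A_n\ge(1-\alpha)/2$. The ramp loss with a fixed uniform margin attains $\mathcal A_n\to(1-\alpha)/2$ with $\Psi(t)=t$.

*Proof.* Theorem 7.1 gives $\liminf_n\mathcal A_n\ge(1-\alpha)/2-\Psi(\varepsilon)$ for every $\varepsilon\in(0,1]$. Let $\varepsilon\to0$. The second claim follows from (2) and Corollary 6.4. ∎

For this optimal loss, the error is also incurred by every exact minimizer.

**Proposition 7.3 (Exact minimizers).** Let $K=n^{\alpha+o(1)}$ with $0<\alpha<1$, and let $\Phi$ be the ramp loss with a fixed margin $\gamma>0$. Under $\mathcal D_n$, every minimizer $h$ of $\mathcal R_\Phi$ over $\mathcal H_K$ has $\mathcal R(h)=(1-\alpha)/2+o(1)$.

*Proof.* By Corollary 6.4, $\mathcal R(h)\le\mathcal R_\Phi(h)\le(1-\alpha)/2+o(1)$. Let $\chi(u)$ be $u/\gamma$ clipped to $[-1,1]$. For $\zeta$ uniform in $[0,1)$, the score $q=\lfloor h/\gamma+\zeta\rfloor$ has at most $K/\gamma+2$ values, and $\mathbb E_\zeta[\operatorname{sgn}\Delta q]=\chi(\Delta h)$. Theorem 4.3 therefore gives $\mathbb E[\chi(\Delta h)]\le\alpha+o(1)$. The pointwise inequality $1_{u<0}\ge1-\chi(u)-\Phi(u)$ now yields $\mathcal R(h)\ge1-\alpha-(1-\alpha)/2-o(1)$. ∎

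## 8 Extensions and Discussion

### 8.1 The Optimal Constant in Depth Reduction

The *depth* of a directed acyclic graph is the largest number of vertices on a directed path. Valiant's lemma states that a graph with $m$ edges and depth at most $2^N$ can be brought to depth at most $2^{N-r}$ by deleting at most $rm/N$ edges. For large $r$, about half as many deletions suffice.

**Corollary 8.1 (Sharp depth reduction).** Let $N,r$ be positive integers with $2^{N-r}\ge2N$. Every acyclic graph of depth at most $2^N$ can be brought to depth at most $2^{N-r}$ by deleting at most a fraction
$$
\frac{r+\log(r+1)+16}{2N}
$$
of its edges. For every $\varepsilon>0$, some simple acyclic graph of depth at most $2^N$ requires deleting a fraction at least $r/(2N)-\varepsilon$.

*Proof.* Put $n=2^N$ and $L=2^{N-r}$. A graph has depth at most $L$ exactly when its vertices can be labeled from $[L]$ so that the labels increase strictly along edges.

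For the upper bound, take such a labeling from $[n]$. A uniformly random edge then induces a distribution on pairs $i<j$. Apply Theorem 5.3 with $\gamma=1$ and $K=L-1$, and delete the edges that violate the margin.

For the lower bound, take $k$ copies of each response as vertices. Sample an edge by drawing $(i,j)\sim\mathcal D_n$ and joining a uniform copy of $i$ to an independent uniform copy of $j$. Fix any labeling of the vertices from $[L]$. Averaging Theorem 4.3 over independent choices of one copy per response shows that the label fails to increase along the sampled edge with probability at least $r/(2N)$.

Sample $m=\lceil4nk(\ln L)/\varepsilon^2\rceil$ edges independently. By Hoeffding's inequality and a union bound, with probability at least $1-L^{nk}e^{-m\varepsilon^2/2}\ge1-L^{-nk}$, every labeling fails on a fraction at least $r/(2N)-\varepsilon/2$ of them. The expected number of repeated edges is at most $m^2/k^2$, which stays bounded as $k\to\infty$. For large $k$, removing the repeats therefore gives the required graph with positive probability. ∎

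### 8.2 Scope of the Lower Bounds

Our lower bounds are worst-case over the distribution of pairs. The hard distributions compare responses of nearby rank much more often than independent uniform sampling would, so they do not predict performance on a particular benchmark. Theorem 7.1 concerns hypotheses with small estimation error, all of which an $\mathcal H$-consistency bound must cover. We prove a corresponding statement for exact minimizers only for the ramp loss. We do not address the computational cost of minimizing non-convex losses.

## 9 Conclusion

When many responses share a bounded score range, the cost of a margin is governed by the exponent $\alpha=\log K/\log n$ and by two parameters of the loss. We computed this cost for every admissible loss, and found that it favors bounded losses over convex ones. The additive term in margin-based $\mathcal H$-consistency bounds can be reduced to $(1-\alpha)/2$ and no further, whether the margins are uniform or structure-aware. It remains to determine the corresponding profile under label noise and for listwise comparisons.
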